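# A short proof of local convergence for restarted finite-difference Newton-GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the local convergence result of Choquet and Erhel for Newton's method with restarted finite-difference GMRES. The assumptions are theirs. The Jacobian is invertible at the root and Lipschitz near it, the starting point is close to the root, each linear solve reaches a small enough tolerance, and the difference steps are small enough in terms of the current iterate and restart vector. We obtain the same convergence ball and the same factor 1/2, and we also prove their theorem on perturbed Newton iterations. The proof rests on Taylor's inequality and two vector identities. It needs neither an equivalent perturbed linear system nor a perturbation lemma for inverses.

**Key-words:** convergence, finite differences, GMRES, Newton, residual, restarting.

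## 1 Introduction

Consider a nonlinear system
$$F(u)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$
with Jacobian $J$. The Newton-GMRES method computes each correction by applying GMRES [SS86] to $J(u)\delta=-F(u)$. To save storage, GMRES is restarted, and each product $J(u)v$ is replaced by a quotient $(F(u+\sigma v)-F(u))/\sigma$. The residual monitored by the solver then differs from the true residual $F(u)+J(u)\delta$, so the theory of inexact Newton methods [DES82] does not apply directly.

The usual remedy goes back to Brown [Bro87]: one shows that the finite-difference process is an exact Krylov process for a nearby matrix. Kelley's concise treatment [Kel95, Section 6.2] follows this route for a zero initial guess and no restart. The analysis in [BWWW08] also starts from a backward error result.

Choquet and Erhel [CE93, Proposition 5.1] cover restarts by perturbing the right-hand side as well. They identify two Arnoldi processes by induction, identify the two least-squares solutions under a non-singularity assumption, and bound both perturbations. They conclude with a theorem on perturbed Newton iterations [CE93, Theorem 5.1], whose proof uses the Banach perturbation lemma.

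We show that this construction can be omitted. The correction is a linear combination of certain vectors, and the computed residual is, up to sign, $F(u)$ plus the same combination of their difference quotients. Hence the true and computed residuals differ by a combination of Taylor remainders. The resulting bound contains the unknown length of the correction. We do not estimate this length beforehand. It is at most the old error plus the new error, and the new error can be absorbed into the left-hand side of the final inequality.

The ingredients are known, and our contribution is the shorter route through them. The comparison of the two residuals is the *residual gap* identity of inexact Krylov theory [SS03, ES04]. It already occurs in [CE93, Propositions 4.1 and 4.2], where it is reached through the perturbed system and used to study descent directions. Our Lemma 3.1 is a variant of the standard inexact Newton estimate [DES82], with a residual test of the form studied by Rigal and Gaches [RG67]. The idea of collecting all the perturbations of a Newton step in its residual is developed by Cătinaş [Cat01, Cat05].

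Section 2 describes the linear solver and bounds its true residual. Section 3 proves both convergence statements of [CE93]. No result from the references is assumed.

## 2 GMRES with an inexact Jacobian

Arithmetic is exact, vector norms are Euclidean, and matrix norms are the induced ones. We denote by $N(u_*,r)$ the open ball with centre $u_*$ and radius $r$. We assume throughout:

**(H)** $F$ is continuously differentiable on $N(u_*,r)$ and $J$ is $\gamma$-Lipschitz there. Moreover $F(u_*)=0$, and $J_*=J(u_*)$ is invertible with $\|J_*^{-1}\|\le\beta$.

When a point $u$ is fixed, $F$ and $J$ stand for $F(u)$ and $J(u)$.

### 2.1 Algorithm

One cycle of the solver takes an initial guess $\delta_0$, a tolerance $\varepsilon$, a maximal length $K$ and difference steps $0<\sigma_j\le\sigma$. We put $v_0=\delta_0$ and write
$$q_j=\frac{F(u+\sigma_jv_j)-F(u)}{\sigma_j},\qquad j=0,1,\dots$$

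**Algorithm (inexact-GMRES, one cycle)**

- (s1). Set $r_0=-F-q_0$ and $k=0$. If $r_0=0$, return $\delta=\delta_0$ and $\rho=0$. Otherwise set $v_1=r_0/\|r_0\|$.
- (s2). REPEAT
  - Set $k=k+1$.
  - By Gram-Schmidt, write $q_k=\sum_{m=1}^{k+1}h_{m,k}v_m$, where $v_{k+1}$ is a unit vector orthogonal to $v_1,\dots,v_k$. In case of a breakdown, $h_{k+1,k}=0$, take $v_{k+1}=0$.
  - Choose $y\in\mathbb R^k$ minimizing $\rho=\|b-Hy\|$, where $b=(\|r_0\|,0,\dots,0)^t$ and $H=(h_{m,j})$ is the $(k+1)\times k$ Hessenberg matrix.

  UNTIL $\rho\le\varepsilon$, or $k=K$, or $h_{k+1,k}=0$.
- (s3). Return $\delta=\delta_0+\sum_{j=1}^k y_jv_j$ and $\rho$.

If $\rho>\varepsilon$, the solver restarts, that is, it runs a new cycle with $\delta$ as initial guess.

By construction, $b-Hy$ lists the coordinates of $r_0-\sum_{j=1}^k y_jq_j$ in the orthonormal family $v_1,\dots,v_{k+1}$. At a breakdown, the last vector and the last coordinate both vanish and are omitted. Therefore
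$$\rho=\Big\|F+q_0+\sum_{j=1}^k y_jq_j\Big\|,\qquad \|y\|=\|\delta-\delta_0\|. \tag{2}$$
This also holds for $k=0$, with empty sums.

### 2.2 Error estimate

For $u$ and $u+p$ in $N(u_*,r)$, Taylor's inequality reads
$$\|F(u+p)-F(u)-J(u)p\|=\Big\|\int_0^1\big(J(u+tp)-J(u)\big)p\,dt\Big\|\le\frac\gamma2\|p\|^2. \tag{3}$$

**Lemma 2.1** *If $u$ and the points $u+\sigma_jv_j$, $0\le j\le k$, lie in $N(u_*,r)$, then the output of the cycle satisfies*
$$\|F+J\delta\|\le\rho+\frac{\gamma\sigma}2\|\delta_0\|\big(\|\delta_0\|+\sqrt k\big)+\frac{\gamma\sigma}2\sqrt k\,\|\delta\|. \tag{4}$$

**Proof.** Taking $p=\sigma_jv_j$ in (3) gives
$$\|Jv_j-q_j\|\le\frac{\gamma\sigma}2\|v_j\|^2. \tag{5}$$
Apply (2) and (5) to the identity
$$F+J\delta=\Big(F+q_0+\sum_{j=1}^k y_jq_j\Big)+(J\delta_0-q_0)+\sum_{j=1}^k y_j(Jv_j-q_j),$$
and use $\sum_j|y_j|\le\sqrt k\,\|y\|\le\sqrt k\,(\|\delta_0\|+\|\delta\|)$. ∎

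## 3 Newton convergence

Write $F_i=F(u_i)$ and $J_i=J(u_i)$. The outer iteration is the following.

**Algorithm (Newton with restarted inexact-GMRES)**

Given $u_0$, for $i=0,1,\dots$ and as long as $F_i\ne0$:

- (s1). At $u=u_i$, starting from any initial guess, run cycles of inexact-GMRES until one returns $\delta$ with $\rho\le\varepsilon_i$.
- (s2). Set $u_{i+1}=u_i+\delta$.

Let $0<\eta<r$ and $\theta_i\ge0$ satisfy
$$\beta(\gamma\eta+2M\theta_i)\le\frac12,\qquad M=\sup_{u\in N(u_*,\eta)}\|J(u)\|. \tag{6}$$
Since $M\le\|J_*\|+\gamma r$, this holds whenever $\eta$ and the $\theta_i$ are small enough. The mean value inequality gives
$$\|F(u)\|\le M\|u-u_*\|\le M\eta\qquad\text{for }u\in N(u_*,\eta). \tag{7}$$

The main result is Proposition 5.1 of [CE93], stated here with explicit smallness conditions.

**Proposition 3.1** *Assume (H) and (6), and let $u_0\in N(u_*,\eta)$. Suppose that at each Newton step the solver reaches its tolerance. Suppose also that its last cycle, of length $k$ and with initial guess $\delta_0$, satisfies*

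- *(B0) $u_i+\sigma_jv_j\in N(u_*,r)$ for $0\le j\le k$,*
- *(B1) $\dfrac{\gamma\sigma}2\sqrt k\le\dfrac{\theta_i}3M$,*
- *(B2) $\dfrac{\gamma\sigma}2\|\delta_0\|\big(\|\delta_0\|+\sqrt k\big)\le\dfrac{\theta_i}3\|F_i\|$,*
- *(B3) $\varepsilon_i\le\dfrac{\theta_i}3\|F_i\|$,*

*where $\sigma$, $k$ and $\delta_0$ may depend on $i$. Then the iterates are well defined and*
$$\|u_{i+1}-u_*\|\le\frac12\|u_i-u_*\|. \tag{8}$$
*They converge to $u_*$, or reach it in finitely many steps. Moreover, if $\theta_i>0$, then for given $u_i$, $\delta_0$ and $K$, conditions (B0–3) hold for all small enough $\varepsilon_i>0$ and $\sigma>0$.*

The second statement is Theorem 5.1 of [CE93].

**Theorem 3.1** *Assume (H) and (6), and let $u_0\in N(u_*,\eta)$. Consider the iteration*
$$u_{i+1}=u_i+(J_i+E_i)^{-1}(\tilde r_i-\tilde F_i),$$
*where*

- *(A1) $\|E_i\|\le\dfrac{\theta_i}{3\eta}\|F_i\|$,*
- *(A2) $\|\tilde F_i-F_i\|\le\dfrac{\theta_i}3\|F_i\|$,*
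- *(A3) $\|\tilde r_i\|\le\dfrac{\theta_i}3\|F_i\|$.*

*Then every $J_i+E_i$ is invertible, and (8) holds for all $i$.*

Each statement follows directly from the next lemma.

**Lemma 3.1** *Let $u\in N(u_*,\eta)$, and let $\theta\ge0$ satisfy $\beta(\gamma\eta+2M\theta)\le\frac12$.*

*(i) If*
$$\|F+J\delta\|\le\frac\theta3\big(2\|F\|+M\|\delta\|\big), \tag{9}$$
*then $\|u+\delta-u_*\|\le\frac12\|u-u_*\|$.*

*(ii) If $\|Jz\|\le\frac\theta3M\|z\|$, then $z=0$.*

**Proof.** (i) Put $e=u-u_*$ and $e_+=e+\delta$. Then
$$J_*e_+=(Je-F)+(J_*-J)e_++(F+J\delta).$$
The first term has norm at most $\frac12\gamma\eta\|e\|$, by (3) with $p=-e$. The second has norm at most $\gamma\eta\|e_+\|$. The third has norm at most $M\theta(\|e\|+2\|e_+\|)$, by (9), (7) and $\|\delta\|\le\|e\|+\|e_+\|$. Hence
$$\|e_+\|\le\beta(\gamma\eta+2M\theta)\Big(\frac12\|e\|+\|e_+\|\Big)\le\frac14\|e\|+\frac12\|e_+\|,$$
which gives $\|e_+\|\le\frac12\|e\|$.

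(ii) We have $\|z\|\le\beta\|(J_*-J)z+Jz\|\le\beta(\gamma\eta+\frac\theta3M)\|z\|\le\frac12\|z\|$. ∎

Inequality (8) keeps the iterates in $N(u_*,\eta)$. By induction, it is therefore enough in both proofs to treat one step from a point $u_i\in N(u_*,\eta)$.

**Proof of Theorem 3.1.** By (A1) and (7), $\|E_i\|\le\frac{\theta_i}3M$. Lemma 3.1(ii) then shows that $J_i+E_i$ has trivial kernel, so it is invertible. The step $\delta=u_{i+1}-u_i$ satisfies
$$F_i+J_i\delta=(F_i-\tilde F_i)+\tilde r_i-E_i\delta .$$
With (A2) and (A3) this gives (9), and (8) follows. ∎

**Proof of Proposition 3.1.** Apply Lemma 2.1 to the last cycle. Bounding the three terms of (4) by (B3), (B2) and (B1) respectively gives (9), and (8) follows. If the algorithm stops with $F_i=0$, then (9) holds with $\delta=0$, which forces $u_i=u_*$.

We next check that a cycle satisfying (B0) and (B1) has a unique output and cannot fail by breakdown. Suppose that $\sum_{j=1}^k c_jq_j=0$, and let $z=\sum_{j=1}^k c_jv_j$. By (5) and (B1), $\|J_iz\|\le\frac{\theta_i}3M\|z\|$, so $z=0$ by Lemma 3.1(ii). Thus $q_1,\dots,q_k$ are independent and the minimizer $y$ is unique. At a breakdown they span the same space as $v_1,\dots,v_k$. This space contains $r_0$, so $\rho=0$.

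Finally, (B0) holds when $\sigma\max(1,\|\delta_0\|)\le r-\eta$. If $\theta_i>0$ and $F_i\neq0$, the right-hand sides of (B1–3) are positive. Since $k\le K$, the last assertion follows. ∎

**Remark 3.1** The parameters chosen in [CE93] satisfy (B0–3). That paper takes equality in (B3), and chooses $\sigma$ so that (B2) holds together with
$$\frac{\gamma\sigma}2\sqrt k\le\frac{\theta_i}{3\eta}\|F_i\|. \tag{10}$$
By (7), condition (10) implies (B1). Condition (B0) is the domain requirement of its Lemma 4.4. In both papers the threshold for $\sigma$ depends on $\delta_0$. This involves no circularity, because $\sigma$ can be chosen at the start of each cycle, when $\delta_0$ is known, with $K$ in place of $k$.

**Remark 3.2** For $\gamma>0$, condition (10) forces $\sigma$ to tend to zero with $\|F_i\|$, whereas (B1) does not. Suppose that $\theta_i=\theta>0$ and $K$ are fixed, and that the last cycles satisfy $\|\delta_0\|\le C\|F_i\|$. By (7), condition (B2) then follows from $\frac{\gamma\sigma}2C(CM\eta+\sqrt K)\le\frac\theta3$, and (B0) follows from $\sigma\max(1,CM\eta)\le r-\eta$. A single small $\sigma$ thus serves for all Newton steps. For $\delta_0=0$, convergence with a fixed difference parameter is known [Kel95, Section 6.2].

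**Remark 3.3** The assumption that the solver reaches its tolerance is also made in [CE93], and it cannot be dropped. If $F$ is the rotation of $\mathbb R^2$ by a right angle, $K=1$ and $\delta_0=0$, then every cycle returns $\delta=0$.

## 4 Conclusion

We have proved the two local convergence statements of [CE93] with their original radius and contraction factor. One identity bounds the true residual of the last GMRES cycle, and a second shows that a step with such a residual halves the error.

For the theorem on perturbed iterations, whose original proof is already short, the saving is the Banach lemma and the bound on the perturbed inverse. For restarted Newton-GMRES the saving is larger. The error matrix and its norm estimate, the modified right-hand side, the two equivalence lemmas and the passage through the perturbed iteration are all removed. The contraction estimate uses only the relations (2), so it applies to any solver that forms its correction from orthonormal directions and stops on the same computed residual.
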